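\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}

\title{Two-sided pathwise error bounds for lazy reversible Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

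\begin{document}
\maketitle

\begin{abstract}
\noindent
For a stationary lazy reversible Markov chain and an arbitrary measurable integrand, we estimate the probability that a run ever leaves a prescribed error band. The upper and the lower bound are given by the same variational quantity, which depends on the chain only through its Dirichlet form. They agree up to absolute constants and a widening of the band by an iterated logarithm. No moment, mixing or irreducibility condition is needed, and the width $r_n$ of the band may be any non-increasing sequence for which $nr_n$ is non-decreasing. It follows that if a lazy reversible sampler converges almost surely at the rate $r_n$, then every reversible sampler with the same target and a comparable Dirichlet form converges at the rate $r_n\log\log\log n$. An example shows that this factor cannot be improved in general. It disappears for the median of three runs.
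\end{abstract}

\noindent\textbf{MSC classification:} 60J05, 60J22, 60F15, 65C05

\noindent\textbf{Keywords:} Markov chain Monte Carlo, almost sure rate, Dirichlet form, capacity, maximal inequality, median trick

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an integral with respect to a distribution $\pi$ by averaging the integrand along a Markov chain $(X_n)_{n\in\N}$ whose kernel $P$ preserves $\pi$. We write $f$ for the integrand minus its integral, so that the error after $n$ steps is $\frac1nS_nf$, and we set
\[
S_nf=\sum_{i=1}^nf(X_i),\qquad S_n^*f=\max_{m\le n}|S_mf|.
\]
A user sees one realisation $\omega$ of the chain. This leads to bounds of the form
\begin{equation}\label{eq:path}
\Big|\frac1nS_nf(\omega)\Big|\le C(\omega)\,r_n\qquad\text{for all }n\in\N,
\end{equation}
and to the problem of controlling the random constant $C(\omega)$.

Hofstadler \cite{Hof26} studied this problem for Wasserstein contractive chains and Lipschitz integrands. Under moment and warm start conditions he showed that the error stays below $\log(n)/\sqrt n$ for all $n\ge N$ with probability at least $1-c/\log N$, that slower rates give higher probabilities, and that the median of independent runs improves the probability further. He asked whether such results hold under an $L^2$-spectral gap, and whether the trade-off between rate and probability has an optimal form.

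We address the second question for each individual reversible chain and each individual integrand. Call a positive sequence $r=(r_n)_{n\ge N}$ a \emph{rate} if $r_n$ is non-increasing and $nr_n$ is non-decreasing. For the stationary chain, the trade-off is described by
\begin{equation}\label{eq:F}
F(N,r)=\PP\big[\exists n\ge N\colon S_n^*f>nr_n\big].
\end{equation}
In particular, $K\mapsto F(1,Kr)$ is the tail function of the smallest constant in \eqref{eq:path}. In Definition~\ref{def:I} we introduce a variational quantity $I(N,r)$ which involves only $\pi$, $f$ and the Dirichlet form $\cE(\psi)=\langle\psi,(\Id-P)\psi\rangle$. Our main result, Theorem~\ref{thm:main}, states that, with an absolute constant $C$,
\begin{itemize}
\item[1)] if $P$ is reversible and lazy, then $I(N,Cr)\le C\,F(N,r)$;
\item[2)] if $P$ is reversible and $I(N,r)\le\eta$ for some $\eta\in(0,1]$, then with probability at least $1-C\eta$,
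\[
\frac1nS_n^*f\le C\,r_n\log\log\Big(\frac{16\log(3n/N)}{\eta}\Big)\qquad\text{for all }n\ge N.
\]
\end{itemize}
The function $f$ only has to be measurable, and the chain may mix arbitrarily slowly. For the median of three runs, 2) holds without the logarithmic factor, see Theorem~\ref{thm:median}.

In practice one can often compare the Dirichlet forms of two algorithms even when only one of them can be analysed. Our results then transfer pathwise guarantees. If a lazy reversible $P$ satisfies \eqref{eq:path} almost surely, and the form of a reversible $Q$ with the same target is bounded above and below by multiples of that of $P$, then $Q$ satisfies \eqref{eq:path} with $r_n\log\log\log n$ for large $n$. Theorem~\ref{thm:sharp} shows that this loss can occur.

Let us compare with earlier work. For reversible chains the scale $\sqrt n$ is well understood. A finite asymptotic variance implies the central limit theorem \cite{KV86} and the law of the iterated logarithm \cite{Wu99}. Conversely, Brown, Rosenthal and Zhou \cite{BRZ26} recently proved that for ergodic reversible chains and $f\in L^2(\pi)$ a $\sqrt n$-central limit theorem forces the asymptotic variance to be finite. Necessary conditions in terms of drift functions are in \cite{BMR25}, and maximal inequalities under moment assumptions are in \cite{LPP12}.

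The Dirichlet form is known to govern large deviations as $n\to\infty$ \cite{DV75}. Spectral methods give exponential upper bounds at fixed times \cite{Lez98,Wu00}, and families of such bounds are characterised by functional inequalities \cite{GLWY09}. These results do not determine the failure probability at a given run length, which may be dominated by rare visits to remote regions. For independent summands, two-sided tail estimates are given in \cite{HM01} and a criterion for the strong law in \cite{Nag72}. We know of no counterpart for general reversible chains. The classical comparison theorems \cite{Pes73,Tie98} concern the asymptotic variance. Stability under bounded changes of the form should not be taken for granted, since it fails for mixing times \cite{DP13}.

The proof rests on the following picture. To produce a large error, a run must reach some region and then behave atypically there. The probability of the first event is a capacity, and the cost of the second is measured by a quadratic form inequality for $f$. For the upper bounds we cut $f$ into layers according to these two costs and solve a multiplicative version of Poisson's equation for each layer. For the lower bounds we show that the form inequality holds automatically on the set of states from which a large error is unlikely. An energy identity for a survival probability then combines the time scales. It takes the place of the independence that a Borel--Cantelli argument would need.

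The main contributions are the following.
\begin{itemize}
\item[1)] Two-sided estimates for the error of lazy reversible MCMC, at a fixed horizon (Theorem~\ref{thm:max}) and uniformly in time (Theorem~\ref{thm:main}).
\item[2)] A comparison theorem for pathwise errors under two-sided comparison of Dirichlet forms (Theorem~\ref{thm:compare}), in which the median of three runs loses only constants.
\item[3)] An example showing that the factor $\log\log\log n$ for a single run is optimal over the class of all rates (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:rev} contains preliminaries and examples. Section~\ref{sec:poisson} relates form inequalities to deviation probabilities. Section~\ref{sec:max} treats a fixed horizon, and Section~\ref{sec:path} contains the pathwise results and their applications.

\section{Reversible Markov chains}\label{sec:rev}

\subsection{Preliminaries and notation}

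Throughout, $\cX$ is a Polish space, $P$ is a Markov kernel which is reversible with respect to the probability measure $\pi$, and $f\colon\cX\to\R$ is measurable. All sets and functions are Borel. We call $P$ \emph{lazy} if $P(x,\{x\})\ge\frac12$ for all $x$. In that case $0\le P\le\Id$ as operators on $L^2(\pi)$. Laziness is assumed only where stated.

Under $\PP_x$ the chain starts at $X_1=x$, and under $\PP$ it starts from $\pi$. We put $\cF_i=\sigma(X_1,\dots,X_i)$. Upper bounds pass to a warm start $\nu$ by H\"older's inequality, and almost sure statements pass to every $\nu\ll\pi$. The letter $C$ denotes absolute constants, which may change from one occurrence to the next.

Let $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of the real space $L^2(\pi)$. The Dirichlet form is
\[
\cE(\psi)=\langle\psi,(\Id-P)\psi\rangle=\frac12\iint(\psi(x)-\psi(y))^2P(x,\d y)\pi(\d x)\le2\norm\psi^2 .
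\]
For $s>0$ we use the Hilbert norm
\[
\norm\psi_{(s)}^2=\norm\psi^2+s\,\cE(\psi).
\]
It does not increase when $\psi$ is truncated to $[0,1]$.

The next lemma is a known consequence of the forward-backward martingale decomposition \cite{LZ88,NPSS06}.

\begin{lem}\label{lem:osc}
For $\varphi\in L^2(\pi)$ and $n\in\N$ we have $\E\max_{m\le n}|\varphi(X_m)-\varphi(X_1)|^2\le Cn\,\cE(\varphi)$.
\end{lem}

\begin{proof}
Put $\xi_i=\varphi(X_{i+1})-\varphi(X_i)$, $D_i=\varphi(X_{i+1})-P\varphi(X_i)$ and $D_i'=\varphi(X_{i-1})-P\varphi(X_i)$. Then
\[
2(\varphi(X_m)-\varphi(X_1))=\sum_{i=2}^m(D_i-D_i')-\xi_m+\xi_1 .
\]
The $D_i$ are martingale differences and, by reversibility, the $D_i'$ are reverse martingale differences. Each of $\xi_i,D_i,D_i'$ has second moment at most $2\cE(\varphi)$. Apply Doob's inequality in both time directions, and bound $\max_m\xi_m^2$ by $\sum_m\xi_m^2$.
\end{proof}

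\subsection{Capacities}

For $B\subseteq\cX$ and $n\in\N$ define
\[
\capa_n(B)=\inf\big\{\norm\varphi_{(n)}^2\colon 0\le\varphi\le1,\ \varphi=1\text{ on }B\big\}\in[0,1].
\]
This set function is monotone. It is also subadditive, as one sees by taking the maximum of two test functions. Let $\tau_B=\inf\{i\ge1\colon X_i\in B\}$, and define the equilibrium potential and a cut-off function at scale $n$ by
\[
p_B(x)=\E_x\Big[\Big(\frac n{n+1}\Big)^{\tau_B-1}\Big],\qquad\zeta_B=\min\{1,2(1-p_B)\}.
\]
Then $\zeta_B=0$ on $B$, we have $\{\zeta_B\ne1\}=\{p_B>\frac12\}$, and $\zeta_B$ decreases as $B$ grows. We include proofs of the following standard facts.

\begin{lem}\label{lem:cap}
For every $B\subseteq\cX$ and $n\in\N$:
\begin{itemize}
\item[i)] $\capa_n(B)=\norm{p_B}_{(n)}^2=\pi(p_B)$;
\item[ii)] $\frac12\capa_n(B)\le\PP[\tau_B\le n]\le3\capa_n(B)$;
\item[iii)] $\capa_n(\zeta_B\ne1)\le4\capa_n(B)$;
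\item[iv)] $\norm{\zeta_B\psi}_{(s)}^2\le10\norm\psi_{(s)}^2$ for all $\psi\in L^2(\pi)$ and $0<s\le n$.
\end{itemize}
\end{lem}

\begin{proof}
Write $p=p_B$ and $q=n/(n+1)$. Since $p=1$ on $B$ and $p=qPp$ off $B$, the function $\mu=p+n(\Id-P)p$ vanishes off $B$. If $\varphi=1$ on $B$, then the inner product of $p$ and $\varphi$ for $\norm\cdot_{(n)}$ equals $\pi(\mu\varphi)=\pi(\mu)=\pi(p)$. The choice $\varphi=p$ and the Cauchy--Schwarz inequality give i).

We have $e^{-1}\le q^n\le\frac12$. Cutting time into blocks of length $n$ and using stationarity,
\[
q^n\,\PP[\tau_B\le n]\le\pi(p)\le\sum_{b\ge0}q^{bn}\,\PP[\tau_B\le n].
\]
This gives ii). For iii) use the test function $\min\{1,2p\}$.

For iv) put $\Gamma(x)=\int(p(y)-p(x))^2P(x,\d y)$ and $u=2-(1-p)^2\in[1,2]$. Then
\[
(\Id-P)u=\Gamma+2(1-p)(\Id-P)p=\Gamma-\frac{2p(1-p)}n\ge\Gamma-\frac1{2n}.
\]
Picone's inequality
\[
(u(x)-u(y))\Big(\frac{\psi(x)^2}{u(x)}-\frac{\psi(y)^2}{u(y)}\Big)\le(\psi(x)-\psi(y))^2
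\]
follows from the inequality of arithmetic and geometric means. Integrating it gives $\pi(\psi^2u^{-1}(\Id-P)u)\le\cE(\psi)$, and hence $\pi(\psi^2\Gamma)\le2\cE(\psi)+\norm\psi^2/n$. As $\zeta_B$ is a $2$-Lipschitz function of $p$ with values in $[0,1]$,
\[
\cE(\zeta_B\psi)\le2\cE(\psi)+4\pi(\psi^2\Gamma)\le10\,\cE(\psi)+4\norm\psi^2/n,
\]
and iv) follows.
\end{proof}

\subsection{Examples}\label{sec:examples}

Two $\pi$-reversible kernels $P$ and $Q$ are \emph{$\kappa$-comparable}, where $\kappa\ge1$, if $\kappa^{-1}\cE_P\le\cE_Q\le\kappa\,\cE_P$. Every kernel $P$ is $2$-comparable to its lazy version $(\Id+P)/2$. We recall some familiar pairs of comparable samplers.

\begin{example}[Spectral gap]\label{ex:gap}
The independent sampler $\Pi(x,\cdot)=\pi$ has the form $\Var_\pi$. Hence every reversible kernel with $\cE\ge\gamma\Var_\pi$ for some $\gamma>0$ is comparable to $\Pi$. This includes reversible Wasserstein contractive chains under the conditions of \cite[Proposition~2.8]{HSV14}.
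\end{example}

\begin{example}[Acceptance rules]
Fix a target and a proposal, for instance the Langevin proposal. Since $t/(1+t)\le\min\{1,t\}\le2t/(1+t)$, the samplers with the Metropolis--Hastings rule and with Barker's rule are $2$-comparable.
\end{example}

\begin{example}[Hybrid slice sampling]\label{ex:slice}
The form of the ideal slice sampler is an average over levels of the variance on the slice. Replace exact sampling on each slice by a reversible kernel with spectral gap at least $\gamma>0$, uniformly in the level, cf.~\cite{LR24}. The new form is the same average of the forms on the slices. It therefore lies between $\gamma$ and $2$ times the ideal one. The same argument compares random scan Metropolis-within-Gibbs with Gibbs sampling. Neither sampler of such a pair needs to have a spectral gap.
\end{example}

\section{A multiplicative Poisson equation}\label{sec:poisson}

The following notion is the form boundedness of a signed potential, known from the theory of Schr\"odinger operators \cite{MV02}, with an exceptional set added.

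\begin{defi}
Let $r,s>0$. We say that $f$ is \emph{$(r,s)$-bounded outside $B$} if $f$ is bounded on $\cX\setminus B$ and
\[
|\pi(f\psi^2)|\le r\norm\psi_{(s)}^2\qquad\text{for all }\psi\in L^2(\pi)\text{ which vanish on }B.
\]
\end{defi}

The absolute value is outside the integral, so cancellations in $f$ count. The property is preserved when $r$, $s$ or $B$ is enlarged.

\subsection{From form bounds to deviation bounds}

Exponential bounds from Feynman--Kac operators are classical, see \cite{Lez98,Wu00,KM03}. We need a version that carries the capacity of the support as a factor.

\begin{prop}\label{prop:layer}
Let $n,k\in\N$, and let $g$ be $(r,n/k)$-bounded outside the empty set. Then
\[
\PP[S_n^*g>48nr]\le14\,e^{-3k}\capa_n(g\ne0).
\]
\end{prop}

\begin{proof}
Put $s=n/k$. If $s<1$, then $\norm\psi_{(s)}^2\le3\norm\psi^2$, so $|g|\le3r$ almost everywhere and there is nothing to prove. Let $s\ge1$, so that $\norm\psi_{(s)}^2\le3s\norm\psi^2$. Put $\varepsilon=\capa_n(g\ne0)$, and let $\varphi$ be the equilibrium potential of $\{g\ne0\}$ at scale $n$. Then $\norm\varphi_{(s)}^2\le\varepsilon$.

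\textbf{Step 1: the potential.} Let $z=g/(8rs)$. Then $|z|\le3/8$ almost everywhere, and by polarisation
\[
s|\pi(z\psi\chi)|\le\tfrac18\norm\psi_{(s)}\norm\chi_{(s)}\qquad(\psi,\chi\in L^2(\pi)).
\]
The choice $\chi=z\psi$ gives $s\,\pi(z^2\psi^2)\le\frac3{64}\norm\psi_{(s)}^2$. Set $W=(s+1)(1-e^{-z})$. From $|1-e^{-z}-z|\le z^2$ and $s+1\le2s$ we get $|\pi(W\psi^2)|\le\frac12\norm\psi_{(s)}^2$, and therefore
\begin{equation}\label{eq:W}
|\pi(W\psi\chi)|\le\tfrac12\norm\psi_{(s)}\norm\chi_{(s)}.
\end{equation}

\textbf{Step 2: the equation.} Let $q=s/(s+1)$, and let $\sigma\ge1$ be independent of the chain with $\PP[\sigma>i]=q^i$. Define
\[
\Psi(x)=\E_x\big[e^{S_\sigma z}\big]=(1-q)\sum_{i\ge0}(qe^zP)^ie^z(x).
\]
By \eqref{eq:W}, the operator $A=\Id+s(\Id-P)-W=(s+1)e^{-z}-sP$ satisfies $\langle\psi,A\psi\rangle\ge\frac12\norm\psi_{(s)}^2$. Hence the self-adjoint operator $qe^{z/2}Pe^{z/2}$ is bounded above by a constant smaller than $1$. It preserves positivity, so its norm is smaller than $1$ as well. The series thus converges in $L^2(\pi)$, and $A\Psi=1$.

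The function $v=\Psi-1$ solves $Av=W$. Since $W=W\varphi=W\varphi^2$,
\[
\tfrac12\norm v_{(s)}^2\le\pi(W\varphi v)\le\tfrac12\sqrt\varepsilon\,\norm v_{(s)},
\]
so $\norm v_{(s)}^2\le\varepsilon$. Integrating $Av=W$ gives $\pi(v)=\pi(W\varphi^2)+\pi(W\varphi v)\le\varepsilon$.

Let $H$ be the event that the chain visits $\{g\ne0\}$ by time $\sigma$. Since $s\le n$, Lemma~\ref{lem:cap}~i) gives $\PP[H]\le\varepsilon$. Outside $H$ we have $S_\sigma z=0$. Therefore
\begin{equation}\label{eq:H}
\E\big[e^{S_\sigma z}\one_H\big]=\pi(v)+\PP[H]\le2\varepsilon .
\end{equation}

\textbf{Step 3: the maximum.} Let $\Psi_-=1+v_-$ be the function that Step~2 associates with $-g$. By the Cauchy--Schwarz inequality, $\Psi\Psi_-\ge1$. The set $G=\{v_->e^{2k}\}$ satisfies
\[
\capa_n(G)\le e^{-4k}\norm{v_-}_{(n)}^2\le e^{-4k}k\varepsilon\le e^{-3k}\varepsilon,
\]
and outside $G$ we have $\Psi\ge\frac12e^{-2k}$.

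Let $\rho$ be the first $i$ with $S_ig>48nr$, that is, with $S_iz>6k$. The event $\{\rho\le n,\ \sigma>\rho\}$ is contained in $H$, and $q^n\ge e^{-k}$. By \eqref{eq:H} and the Markov property,
\[
2\varepsilon\ge\E\big[\one_{\{\rho\le n\}}q^\rho e^{S_\rho z}\Psi(X_{\rho+1})\big]\ge\tfrac12e^{3k}\,\PP[\rho\le n,\ X_{\rho+1}\notin G].
\]
By Lemma~\ref{lem:cap}~ii), one of $X_2,\dots,X_{n+1}$ lies in $G$ with probability at most $3e^{-3k}\varepsilon$. Hence $\PP[\rho\le n]\le7e^{-3k}\varepsilon$. The same bound holds for $-g$.
\end{proof}

\subsection{From deviation bounds to form bounds}

We now prove a converse. Its first step is an iteration in the manner of Khas'minskii's lemma \cite{Kha59}.

\begin{prop}\label{prop:converse}
Let $P$ be lazy, $n,k\in\N$ and $r>0$. Then $f$ is $(32r,n/k)$-bounded outside
\[
B=\big\{x\colon\PP_x[S_n^*f>nr]>e^{-k}\big\}.
\]
\end{prop}

\begin{proof}
The chain spends its first $\min\{k,n\}$ steps at the starting point with probability at least $2^{-(k-1)}>e^{-k}$. Hence $|f|\le nr/\min\{k,n\}$ outside $B$. This settles the case $k\ge n$. Let $k<n$, and put
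\[
\theta=\frac k{4nr},\qquad\beta=\frac{2k}n .
\]
Outside $B$ we have $|f|\le nr$ and $\theta|f|\le\frac14$.

\textbf{Step 1: exponential moments of the killed chain.} Let $Z_m=e^{\theta S_mf-\beta m}\one_{\{\tau_B>m\}}$. Let $\rho$ be the minimum of $n$ and the first $i$ with $|S_if|>nr$. We distinguish whether or not $S_n^*f\le nr$. For $x\notin B$ this gives
\[
\E_x[Z_\rho]\le e^{k/4-2k}+e^{-k}e^{k/2}\le\tfrac45,
\]
and for $x\in B$ the expectation vanishes. On $\{m\le\rho\}$ we have $Z_m\le e^{k/2}$. On $\{\rho<m\}$ we restart the chain at time $\rho+1$. For every $m_0$, the finite number $M=\max_{m\le m_0}\sup_x\E_x[Z_m]$ therefore satisfies $M\le e^{k/2}+\frac45M$. Thus
\begin{equation}\label{eq:Z}
\sup_{m\in\N}\sup_{x\in\cX}\E_x[Z_m]\le5e^{k/2}.
\end{equation}

\textbf{Step 2: an operator inequality.} We work on the subspace of functions in $L^2(\pi)$ which vanish on $B$. Let $P_B$ be the compression of $P$ to it, and put $K=e^{\theta f/2}P_Be^{\theta f/2}$. By \eqref{eq:Z} we have $\sup_xK^m1(x)\le c_ke^{\beta m}$, with $c_k$ independent of $m$. The kernel of $K^m$ is non-negative and symmetric with respect to $\pi$. Schur's test gives $\norm K^m=\norm{K^m}\le c_ke^{\beta m}$. Hence $\norm K\le e^\beta$. Together with laziness this shows
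\begin{equation}\label{eq:op}
0\le e^{-\beta}P_B\le e^{-\theta f}
\end{equation}
in the order of self-adjoint operators.

\textbf{Step 3: removing the exponential.} Consider
\[
\Phi(y)=\frac{4(y-1)}{1+3y}=\frac43-\frac{16}{3(1+3y)},\qquad y\ge0 .
\]
Inversion reverses the order of strictly positive operators, so $\Phi$ preserves the order of non-negative operators. On $[0,1]$ we have $\Phi(y)\ge4(y-1)$. For $y\ge\frac19$ we have $\Phi(y)\le\log y$, because $\log y-\Phi(y)$ vanishes at $1$ and its derivative has the sign of $(9y-1)(y-1)$. Applying $\Phi$ to \eqref{eq:op} yields
\[
4(e^{-\beta}P_B-\Id)\le\Phi(e^{-\beta}P_B)\le\Phi(e^{-\theta f})\le-\theta f .
\]
For $\psi$ vanishing on $B$ this gives $\theta\,\pi(f\psi^2)\le4(\beta\norm\psi^2+\cE(\psi))$, and so $\pi(f\psi^2)\le32r\norm\psi_{(n/k)}^2$. Finally, $B$ does not change when $f$ is replaced by $-f$.
\end{proof}

\section{Maximal inequalities}\label{sec:max}

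For $n\in\N$, $r>0$ and $T\subseteq\cX$ define
\begin{equation}\label{eq:Delta}
\Delta_n(r,T)=\sup_{k\in\N}\ e^{-k}\inf\big\{\capa_n(B)\colon f\text{ is }(r,n/k)\text{-bounded outside }B\cup T\big\},
\end{equation}
and write $\Delta_n(r)=\Delta_n(r,\emptyset)$. The set $B=\cX$ is always admissible, so $\Delta_n(r,T)\le e^{-1}$. In the picture from the introduction, the capacity is the probability of reaching a region, and $e^{-k}$ is the probability of accumulating an error $r$ once there. The set $T$ will be needed in Section~\ref{sec:path}.

\begin{thm}\label{thm:max}
Let $n\in\N$ and $r>0$.
\begin{itemize}
\item[i)] If $P$ is lazy, then $\Delta_n(96r)\le4\,\PP[S_n^*f>nr]$.
\item[ii)] For all $L\in\N$ and $T\subseteq\cX$, with $\zeta_T$ taken at scale $n$,
\[
\PP\big[S_n^*(f\zeta_T^2)>CLnr\big]\le C\,\Delta_n(r,T)^{1-2^{-L}}.
\]
In particular, $\PP[S_n^*f>CLnr]\le C\Delta_n(r)^{1-2^{-L}}$.
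\end{itemize}
\end{thm}

The case $L=1$ already gives an exact criterion for rates in probability.

\begin{cor}
Let $P$ be lazy and let $(r_n)$ be any positive sequence. The random variables $S_n^*f/(nr_n)$ are tight if and only if $\sup_n\Delta_n(Kr_n)\to0$ as $K\to\infty$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
i) Fix $k$, and let $B$ be the set of Proposition~\ref{prop:converse} with $3r$ in place of $r$. Then $f$ is $(96r,n/k)$-bounded outside $B$. Consider the event that $\tau_B\le n$ and that a sum of at most $n$ consecutive values $f(X_i)$, beginning at time $\tau_B$, exceeds $3nr$ in modulus. By the strong Markov property and Lemma~\ref{lem:cap}~ii), its probability is at least $\frac12e^{-k}\capa_n(B)$. On this event, one of the blocks $(X_1,\dots,X_n)$ and $(X_{n+1},\dots,X_{2n})$ has a partial sum of modulus larger than $nr$. Hence $\frac12e^{-k}\capa_n(B)\le2\,\PP[S_n^*f>nr]$.

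ii) Fix $\delta\in(\Delta_n(r,T),1)$, and put
\[
k_0=\lceil2^{-L}\log(1/\delta)\rceil,\qquad k_i=2^ik_0\quad(0\le i\le L).
\]
For $i<L$, definition \eqref{eq:Delta} provides an admissible set for $k_i$ of capacity at most $\delta e^{k_i}$. Let $B_i$ be the union of the sets for $k_0,\dots,k_i$, and let $B_L=\cX$. Since $\delta e^{k_L}\ge1$, we obtain increasing sets with
\[
\capa_n(B_i)\le2\delta e^{k_i}\qquad(0\le i\le L),
\]
such that $f$ is $(r,n/k_i)$-bounded outside $B_i\cup T$. Put $\zeta_i=\zeta_{B_i}$, so that $\zeta_L=0$, and
\[
g_i=f\zeta_T^2(\zeta_i^2-\zeta_{i+1}^2)\qquad(0\le i<L).
\]
These functions are bounded, and their sum equals $f\zeta_T^2$ on $\{\zeta_0=1\}$. By Lemma~\ref{lem:cap}, the chain visits $\{\zeta_0\ne1\}$ by time $n$ with probability at most $24\delta e^{k_0}\le24e\,\delta^{1-2^{-L}}$.

For $\psi\in L^2(\pi)$, both $\zeta_T\zeta_i\psi$ and $\zeta_T\zeta_{i+1}\psi$ vanish on $B_i\cup T$. Using Lemma~\ref{lem:cap}~iv) twice for each of them,
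\[
|\pi(g_i\psi^2)|\le r\norm{\zeta_T\zeta_i\psi}_{(n/k_i)}^2+r\norm{\zeta_T\zeta_{i+1}\psi}_{(n/k_i)}^2\le200r\norm\psi_{(n/k_i)}^2 .
\]
Moreover, $\{g_i\ne0\}\subseteq\{\zeta_{i+1}\ne1\}$, and the latter set has capacity at most $8\delta e^{2k_i}$. Proposition~\ref{prop:layer} yields
\[
\PP[S_n^*g_i>9600nr]\le112\,\delta e^{-k_i}.
\]
The sum of these bounds over $i$ is at most $C\delta$. The claim follows by letting $\delta$ decrease to $\Delta_n(r,T)$.
\end{proof}

\section{Pathwise stability of reversible chains}\label{sec:path}

\subsection{Convergence results}

Fix $N\in\N$ and a rate $r$. Put $n_j=2^jN$ for $j\ge0$, and $a_n=nr_n$. Note that $a_n\le a_{2n}\le2a_n$.

The sum of the $\Delta_{n_j}(r_{n_j})$ need not be comparable to $F(N,r)$. A trap in which the chain may start, but which it is very unlikely to enter later, would be counted once for every scale. The functions $\varphi_j$ in the next definition allow such a trap to be counted only once.

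\begin{defi}\label{def:I}
We set
\[
I(N,r)=\inf\Big\{\pi\Big(\sup_j\varphi_j\Big)+\sum_{j\ge0}n_j\cE(\varphi_j)+\sum_{j\ge0}\Delta_{n_j}\big(r_{n_j},\{\varphi_j=1\}\big)\Big\},
\]
where the infimum runs over all sequences of functions $\varphi_j\colon\cX\to[0,1]$.
\end{defi}

The choice $\varphi_j\equiv1$ shows that $I(N,r)\le1$. For $\eta\in(0,1]$ and $x\ge1$ let
\[
\ell_\eta(x)=\log\log\big(16\,\eta^{-1}\log(3x)\big)\ge1 .
\]

\begin{thm}\label{thm:main}
Let $P$ be reversible, $f$ measurable, $N\in\N$ and $r$ a rate.
\begin{itemize}
\item[i)] If $P$ is lazy, then $I(N,512r)\le C\,F(N,r)$.
\item[ii)] If $\eta\in(0,1]$ and $I(N,r)\le\eta$, then
\[
\PP\big[\exists n\ge N\colon S_n^*f>Cnr_n\,\ell_\eta(n/N)\big]\le C\eta .
\]
\end{itemize}
\end{thm}

We first record the consequence for \eqref{eq:path}.

\begin{cor}\label{cor:as}
Let $(r_n)_{n\ge1}$ be a rate, and consider the condition
\begin{equation}\label{eq:crit}
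\lim_{K\to\infty}I(1,Kr)=0 .
\end{equation}
If $P$ is lazy and $\frac1nS_nf=O(r_n)$ almost surely, then \eqref{eq:crit} holds. Conversely, \eqref{eq:crit} implies $\frac1nS_nf=O(r_n\log\log\log n)$ almost surely.
\end{cor}

\begin{proof}
Since $a_n$ is non-decreasing, the almost sure bound $O(r_n)$ means that $F(1,Kr)\to0$, and i) applies. For the converse, use ii) for each $\eta>0$ with a suitable $K$, and note that $\ell_\eta(n)\sim\log\log\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~i)]
Write $F=F(N,r)$. We construct the $\varphi_j$ from the survival probabilities of a killed chain. Define
\[
h_j(x)=\PP_x[S_{2n_j}^*f>8a_{n_j}],\qquad V_i=\frac{h_j}{n_j}\quad\text{for }n_j\le i<n_{j+1}.
\]

\textbf{Step 1: the total killing rate is small.} Let $E_j=\{S^*_{n_{j+2}}f>a_{n_{j+2}}\}$, and let $J$ be the first $j$ for which $E_j$ occurs. Then $\PP[J<\infty]\le F$.

Let $n_j\le i<n_{j+1}$. If a sum of at most $2n_j$ consecutive values beginning at time $i$ exceeds $8a_{n_j}$ in modulus, then $S^*_{4n_j}f>4a_{n_j}\ge a_{4n_j}$. Hence $h_j(X_i)\le\PP[E_j\mid\cF_i]$. As $\{J\ge j-1\}\in\cF_{n_j}$, we obtain
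\[
\sum_{j\ge0}\E\Big[\one_{\{J\ge j-1\}}\sum_{n_j\le i<n_{j+1}}V_i(X_i)\Big]\le\sum_{j\ge0}\PP[E_j,\ J\ge j-1]\le2F .
\]
The last inequality holds because $E_j$ implies $J\le j$. On $\{J=\infty\}$ all the indicators equal $1$. Therefore
\begin{equation}\label{eq:kill}
\E\min\Big\{1,\sum_{i\ge N}V_i(X_i)\Big\}\le3F .
\end{equation}

\textbf{Step 2: an energy estimate.} For $i\ge N$ put
\[
u_i(x)=\E_x\Big[\prod_{m\ge0}\big(1-V_{i+m}(X_{1+m})\big)\Big],\qquad w_i=Pu_{i+1}.
\]
These functions take values in $[0,1]$ and satisfy $u_i=(1-V_i)w_i$. By \eqref{eq:kill}, $1-\pi(u_N)\le3F$. Since $0\le P\le\Id$, the spectral theorem gives $\norm{u_{i+1}}^2-\norm{w_i}^2\ge\cE(w_i)$. Also $\norm{w_i}^2-\norm{u_i}^2\ge\pi(V_iw_i^2)$. Adding these inequalities and summing over $i$,
\[
\sum_{i\ge N}\big(\cE(w_i)+\pi(V_iw_i^2)\big)\le1-\norm{u_N}^2\le6F .
\]
In each block $n_j\le i<n_{j+1}$ choose an index $i_j$ with the smallest summand, and put $v_j=w_{i_j}$. Then
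\begin{equation}\label{eq:energy}
\sum_{j\ge0}\big(n_j\cE(v_j)+\pi(h_jv_j^2)\big)\le6F .
\end{equation}

\textbf{Step 3: the functions $\varphi_j$.} Let $\varphi_j$ be $2-4v_j$ truncated to $[0,1]$. Thus $\{\varphi_j>0\}=\{v_j<\frac12\}$ and $\{\varphi_j=1\}=\{v_j\le\frac14\}$. By \eqref{eq:energy}, $\sum_jn_j\cE(\varphi_j)\le96F$. The process
\[
Y_i=1-w_i(X_i)=\E\Big[1-\prod_{m>i}(1-V_m(X_m))\Bigm|\cF_i\Big],\qquad i\ge N,
\]
is a non-negative supermartingale with $\E[Y_N]\le3F$. If $v_j(X_1)<\frac12$, then $Y_{i_j}\ge\frac14$ or $|v_j(X_{i_j})-v_j(X_1)|\ge\frac14$. The maximal inequality for supermartingales, Lemma~\ref{lem:osc} and \eqref{eq:energy} give
\[
\pi\Big(\sup_j\varphi_j\Big)\le12F+C\sum_jn_j\cE(v_j)\le CF .
\]

\textbf{Step 4: the capacities.} Fix $j\ge0$ and $k\in\N$, and let
\[
B=\big\{x\colon\PP_x[S_{n_j}^*f>16a_{n_j}]>e^{-k},\ v_j(x)>\tfrac14\big\}.
\]
By Proposition~\ref{prop:converse}, $f$ is $(512r_{n_j},n_j/k)$-bounded outside $B\cup\{\varphi_j=1\}$. Let $D$ be the event that $\tau_B\le n_j$ and that a sum of at most $n_j$ consecutive values beginning at $\tau_B$ exceeds $16a_{n_j}$ in modulus. As in the proof of Theorem~\ref{thm:max}, $\PP[D]\ge\frac12e^{-k}\capa_{n_j}(B)$.

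On $D$ we have $S^*_{2n_j}f>8a_{n_j}$. If in addition $v_j(X_1)\le\frac18$, then $v_j$ increases by at least $\frac18$ along the first $n_j$ steps. By Lemma~\ref{lem:osc},
\[
\PP[D]\le\pi\big(h_j\one_{\{v_j>1/8\}}\big)+Cn_j\cE(v_j)\le64\,\pi(h_jv_j^2)+Cn_j\cE(v_j).
\]
The right-hand side does not depend on $k$. It follows from \eqref{eq:energy} that $\sum_j\Delta_{n_j}(512r_{n_j},\{\varphi_j=1\})\le CF$. Together with Step~3 this proves i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~ii)]
Choose $(\varphi_j)$ for which the expression in Definition~\ref{def:I} is at most $2\eta$. Put $T_j=\{\varphi_j=1\}$ and $\delta_j=\Delta_{n_j}(r_{n_j},T_j)$. Let $\zeta_j$ be the cut-off function of $T_j$ at scale $n_j$. We first show that
\begin{equation}\label{eq:good}
\PP\big[\zeta_j(X_i)\ne1\text{ for some }j\ge0\text{ and }i\le n_j\big]\le C\eta .
\end{equation}
If $\zeta_j(x)\ne1$, then $\frac12<p_{T_j}(x)\le\PP_x[\tau_{T_j}\le2n_j]+\frac14$. By the strong Markov property and Lemma~\ref{lem:osc},
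\[
\PP\big[\varphi_j(X_1)\le\tfrac12,\ \tau_{\{\zeta_j\ne1\}}\le n_j\big]\le4\,\PP\big[\varphi_j(X_1)\le\tfrac12,\ \tau_{T_j}\le3n_j\big]\le Cn_j\cE(\varphi_j).
\]
Summing over $j$ and adding $\PP[\sup_j\varphi_j(X_1)>\frac12]\le4\eta$ gives \eqref{eq:good}.

Outside the event in \eqref{eq:good} we have $S^*_{n_j}f=S^*_{n_j}(f\zeta_j^2)$ for all $j$. Put
\[
\eta_j=\frac\eta{3(j+1)^2},\qquad L_j=\lceil\log_2\log(1/\eta_j)\rceil\ge1 .
\]
Then $\eta_j^{-2^{-L_j}}\le e$, so Theorem~\ref{thm:max}~ii) gives
\[
\PP\big[S^*_{n_j}(f\zeta_j^2)>CL_ja_{n_j}\big]\le C(\delta_j+\eta_j)^{1-2^{-L_j}}\le C(\delta_j+\eta_j).
\]
The sum over $j$ is at most $C\eta$. Given $n\ge N$, let $j$ be the smallest index with $n\le n_j$. Then $S_n^*f\le S^*_{n_j}f$ and $a_{n_j}\le2a_n$. Moreover, $j+1\le2\log(3n/N)$, whence $L_j\le4\ell_\eta(n/N)$. This proves ii).
\end{proof}

\subsection{The median trick}

Let $M_{n,3}f$ be the median of the values $\frac1nS_nf$ for three independent stationary runs, cf.~\cite{NP09,Hof26}. Taking the median squares the failure probability at each scale. This makes up for the square root in Theorem~\ref{thm:max}~ii) with $L=1$.

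\begin{thm}\label{thm:median}
Let $P$ be reversible, $f$ measurable, $N\in\N$ and $r$ a rate. Then
\[
\PP\big[\exists n\ge N\colon|M_{n,3}f|>Cr_n\big]\le C\,I(N,r).
\]
In particular, \eqref{eq:crit} implies $M_{n,3}f=O(r_n)$ almost surely.
\end{thm}

\begin{proof}
Let $\eta\in(0,1]$ with $\eta\ge I(N,r)$, and keep the notation of the preceding proof. Discard the event in \eqref{eq:good} for each of the three runs, at a total cost of $C\eta$. By Theorem~\ref{thm:max}~ii) with $L=1$, there is an absolute constant $C_0$ such that a given run has $S^*_{n_j}(f\zeta_j^2)>C_0a_{n_j}$ with probability at most $C\sqrt{\delta_j}$. By independence, this happens for at least two runs with probability at most $C\delta_j$. These bounds sum to at most $C\eta$.

On the remaining event, for every $n\ge N$ at least two runs satisfy $|S_nf|\le2C_0a_n$. Hence $|M_{n,3}f|\le2C_0r_n$. Let $\eta$ decrease to $I(N,r)$.
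\end{proof}

\subsection{Applications}

\subsubsection{Comparison of samplers}

When two kernels are involved, we indicate the kernel by a superscript.

\begin{thm}\label{thm:compare}
Let $P$ and $Q$ be $\pi$-reversible and $\kappa$-comparable, and let $P$ be lazy. Let $f$ be measurable and $r$ a rate.
\begin{itemize}
\item[i)] If $F^P(N,r)\le\delta$ for some $\delta\in(0,1]$, then
\begin{align*}
\PP^Q\big[\exists n\ge N\colon S_n^*f>C\kappa\,nr_n\,\ell_\delta(n/N)\big]&\le C\kappa\delta,\\
\PP^Q\big[\exists n\ge N\colon|M_{n,3}f|>C\kappa\,r_n\big]&\le C\kappa\delta .
\end{align*}
\item[ii)] If $\frac1nS_nf=O(r_n)$ holds $\PP^P$-almost surely, then $\PP^Q$-almost surely
\[
\tfrac1nS_nf=O(r_n\log\log\log n)\qquad\text{and}\qquad M_{n,3}f=O(r_n).
\]
\end{itemize}
\end{thm}

\begin{proof}
The squared norms $\norm\cdot_{(s)}^2$ of the two kernels differ by a factor of at most $\kappa$, and so do the capacities. Hence $\Delta_n^Q(\kappa t,T)\le\kappa\Delta_n^P(t,T)$ for all $t>0$ and $T\subseteq\cX$. By Theorem~\ref{thm:main}~i),
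\[
I^Q(N,512\kappa r)\le\kappa\,I^P(N,512r)\le C\kappa\,F^P(N,r).
\]
Apply Theorem~\ref{thm:main}~ii) with $\eta=\min\{1,C\kappa\delta\}\ge\delta$, Corollary~\ref{cor:as} and Theorem~\ref{thm:median} to $Q$.
\end{proof}

The theorem applies to all pairs from Section~\ref{sec:examples}, once the reference sampler is made lazy. For instance, the hybrid slice sampler of Example~\ref{ex:slice} inherits, in the sense of ii), every almost sure rate of the lazy ideal slice sampler. This holds for all targets and integrands, including heavy-tailed ones.

\begin{rem}
Laziness of $P$ cannot be dropped here, and hence not in Theorem~\ref{thm:main}~i) either. The chain that alternates between $-1$ and $1$ has $S_n^*f=1$ for $f(x)=x$. Its lazy version is $2$-comparable to it and produces independent signs.
\end{rem}

\begin{rem}
For asymptotic variances the inequality $\cE_Q\ge\cE_P$ suffices \cite{Pes73,Tie98}. For pathwise rates it does not. Let $\pi$ be the product of a distribution $\mu$ and the uniform distribution on $\{-1,1\}$. Let $f(y,\epsilon)=\epsilon g(y)$, where $g\ge0$, $\mu(g)<\infty$ and $\mu(g^{3/2})=\infty$. The kernel $P$ holds with probability $\frac12$. Otherwise it draws a new sign, proposes $y'\sim\mu$ and accepts $y'$ with probability $e^{-g(y)-g(y')}$. This kernel is lazy and reversible, so $\cE_P\le\cE_\Pi$.

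A proposal with $g(y')>2\log i$ is accepted at step $i$ with probability at most $i^{-2}$. Almost surely, both the values of $g$ and the times between renewals of the sign are therefore $O(\log n)$ up to time $n$. Hoeffding's inequality for the signs and the Borel--Cantelli lemma give $S_nf=O(\sqrt n\log^2n)$. Under $\Pi$, on the other hand, $\limsup_n|S_nf|/n^{2/3}=\infty$, because $f\notin L^{3/2}(\pi)$.
\end{rem}

\subsubsection{Spectral gaps}

The quantities $\Delta_n$ and $I$ can be estimated directly. We illustrate this under a spectral gap, where they reduce to a bound of Fuk--Nagaev type. The result also answers the first question of \cite{Hof26} for reversible chains.

\begin{cor}
Assume $\cE\ge\gamma\Var_\pi$ for some $\gamma\in(0,2]$, and let $\pi(f)=0$ and $\norm f=1$. Then, for $n\in\N$ and $t>0$,
\begin{equation}\label{eq:FN}
\Delta_n(t)\le e^{-\gamma nt^2/8}+2n\sup_{k\in\N}e^{-k}\,\pi\Big(|f|>\frac{\gamma nt}{2k}\Big).
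\end{equation}
For $K>0$ and $r_n=K\gamma^{-1}\sqrt{\log\log(16n/N)/n}$ we have $I(N,r)\le C/K^2$, and Theorems~\ref{thm:main}~ii) and~\ref{thm:median} apply with this bound.
\end{cor}

\begin{proof}
Put $x=\gamma nt^2$. The terms with $k>x/8$ in \eqref{eq:Delta} are at most $e^{-x/8}$. For $k\le x/8$ let $M=\gamma nt/(2k)$ and $B=\{|f|>M\}$. The test function $\one_B$ gives $\capa_n(B)\le2n\pi(B)$.

Let $\psi$ vanish on $B$. We may replace $f$ by $f\one_{\cX\setminus B}$, whose mean is at most $1/M$ in modulus. Splitting $\psi$ into its mean and its centred part,
\begin{align*}
|\pi(f\psi^2)|&\le\frac{\norm\psi^2}M+2\norm\psi\sqrt{\cE(\psi)/\gamma}+\frac M\gamma\cE(\psi)\\
&\le\frac{2kt}x\norm\psi^2+t\sqrt{k/x}\,\norm\psi_{(n/k)}^2+\frac t2\cdot\frac nk\cE(\psi)\le t\norm\psi_{(n/k)}^2 .
\end{align*}
This proves \eqref{eq:FN}.

For the second claim we may assume $K\ge6$, since $I\le1$. Take $\varphi_j=0$. The first terms of \eqref{eq:FN} sum to at most $\sum_j((j+4)\log2)^{-K^2/16}\le C/K^2$. The second terms sum to at most
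\[
\sum_ke^{-k}\sum_j2n_j\,\pi\Big(n_j<\frac{4k^2f^2}{K^2}\Big)\le\frac{16}{K^2}\sum_kk^2e^{-k}.\qedhere
\]
\end{proof}

\subsection{Optimality of the triple logarithm}

\begin{thm}\label{thm:sharp}
There are $24$-comparable lazy reversible kernels $P$ and $Q$ on a countable space, a function $f\in L^1(\pi)$ with $\pi(f)=0$, and a rate $r_n\to0$, such that
\[
\limsup_{n\to\infty}\frac{|S_nf|}{nr_n}\le12\quad\PP^P\text{-a.s.},\qquad
\limsup_{n\to\infty}\frac{|S_nf|}{nr_n\log\log\log n}\ge\frac14\quad\PP^Q\text{-a.s.}
\]
Both kernels have a spectral gap.
\end{thm}

Consequently, the factor $\log\log\log n$ in Corollary~\ref{cor:as} and Theorem~\ref{thm:compare}~ii) cannot be replaced by one of smaller order. In the example, $P$ jumps directly to a remote state, while $Q$ has to pass through all intermediate states and collects a harmonic sum on the way.

\begin{proof}
For $j\ge3$ let $N_j=(j!)^6$ and $t_j=(j!)^4$, and let $m_j$ be the smallest integer with $4^{m_j}\ge j\log^2j$. The states are a root $o$ and the points $(j,l,\pm)$ with $1\le l\le m_j$. For fixed $j$ these points form the two \emph{branches of index $j$}. Define $\pi$ and $f$ by
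\[
\pi(j,l,\pm)=\pi(o)\,\frac{2^l4^{-m_j}}{N_j},\qquad f(j,l,\pm)=\pm\frac{t_j}l,\qquad f(o)=0 .
\]
The branches of index $j$ have total mass at most $4\cdot2^{-m_j}/N_j$. Hence $\pi(o)\ge\frac12$, $f\in L^1(\pi)$ and $\pi(f)=0$. Let $f_j$ equal $f$ on these branches and $0$ elsewhere. Put
\[
a_n=t_j\max\{1,n/N_j\}\qquad\text{for }N_j/j^2\le n\le N_{j+1}/(j+1)^2,
\]
and $a_n=t_3$ for $n\le N_3/9$. The definitions agree at the endpoints, and $r_n=a_n/n$ is a rate which tends to $0$.

Let $P=(\Id+\Pi)/2$. The parent $x'$ of $x=(j,l,\pm)$ is $(j,l+1,\pm)$ if $l<m_j$, and $o$ otherwise. Let $Q(x,x')=\frac14$ and $Q(x',x)=\pi(x)/(4\pi(x'))$, and let $Q$ hold with the remaining probability. Then $Q$ is lazy and reversible, with
\[
\cE_Q(\psi)=\frac14\sum_{x\ne o}\pi(x)(\psi(x)-\psi(x'))^2 .
\]
Within a branch, $\pi$ halves with each step away from the root. By Young's convolution inequality,
\[
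\Var_\pi(\psi)\le\sum_x\pi(x)(\psi(x)-\psi(o))^2\le\frac{4\,\cE_Q(\psi)}{(1-2^{-1/2})^2}\le48\,\cE_Q(\psi).
\]
Since $\cE_Q\le\Var_\pi=2\cE_P$, the two kernels are $24$-comparable.

\textbf{The upper bound for $P$.} The branches of index $i$ are visited by time $N_i/i^2$ with probability at most $4/i^2$. Almost surely, for large $j$, no branch of index larger than $j$ is therefore visited by time $N_{j+1}/(j+1)^2$.

Next let $g=f_3+\dots+f_{j-1}$. This function is centred, and $\norm g^2\le8t_j^2/(j^2N_j)$. As $2g$ solves Poisson's equation for $g$, the martingale decomposition and Doob's inequality give $\E(S_n^*g)^2\le Cn\norm g^2$. Thus $\PP[S^*_{2^bN_j}g>2^bt_j]\le C2^{-b}/j^2$, which is summable over $b\ge0$ and $j$. Almost surely, for large $j$, we get $S_n^*g\le2t_j\max\{1,n/N_j\}$ for all $n$.

It remains to treat $f_j$. The chain draws from $\pi$ at time $1$, and at each later time with probability $\frac12$. Each draw is kept for a duration $d$ with $\PP[d>i]=2^{-i}$. Let $U$ be the number of draws up to time $N_j$ which fall into the branches of index $j$, and let $Z=t_j^{-1}\sum_{i\le N_j}|f_j(X_i)|$. A draw at level $l$ contributes at most $d/l\le2+(d-2l)_+$ to $Z$. Since $(U-2)_+\le\binom U3$ and $\E(d-2l)_+=2\cdot4^{-l}$,
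\[
\E(Z-4)_+\le2\,\E\binom U3+\sum_{l\ge1}2\cdot2^l4^{-m_j}\cdot2\cdot4^{-l}\le C4^{-m_j}.
\]
Apply the maximal ergodic inequality to the copies of $(Z-4)_+$ on successive blocks of length $N_j$. Outside an event of probability $C4^{-m_j}$, all their averages are at most $1$, and then $S_n^*f_j\le5t_j\lceil n/N_j\rceil$ for all $n$. These probabilities are summable in $j$. Altogether, almost surely $|S_nf|\le12a_n$ for large $n$.

\textbf{The lower bound for $Q$.} The excursions between successive visits to $o$ are independent and identically distributed, with mean length $1/\pi(o)\le2$. Put $l_j=\lceil\sqrt{m_j}\rceil$. By the formula for resistances in series, an excursion reaches $(j,l_j,+)$ with probability
\[
\Big(\pi(o)\sum_{l=l_j}^{m_j}\frac4{\pi(j,l,+)}\Big)^{-1}\ge\frac{2^{l_j}4^{-m_j}}{8N_j}.
\]
Let $A_j$ be the event that this happens for an excursion with number in $(N_j/8,N_j/4]$. The $A_j$ are independent, and $\PP[A_j]\ge2^{\sqrt{m_j}}/(Cj\log^2j)$. This is not summable, because $2^{\sqrt{m_j}}\ge\log^2j$ for large $j$. Hence almost surely infinitely many $A_j$ occur.

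By the strong law of large numbers, the first $N_j/4$ excursions end before time $N_j$ when $j$ is large. Along an excursion that reaches $(j,l_j,+)$, the sum of $f$ is at least $t_j\sum_{l=l_j}^{m_j}1/l=(\frac12+o(1))t_j\log m_j$. Thus, for infinitely many $j$,
\[
S^*_{N_j}f\ge\big(\tfrac14+o(1)\big)\,a_{N_j}\log m_j .
\]
Now $\log m_j\sim\log\log j\sim\log\log\log N_j$. Since $a_n\log\log\log n$ is eventually non-decreasing and tends to infinity, the limit superior is the same for $|S_nf|$ as for $S_n^*f$.
\end{proof}

\section{Discussion}

For lazy reversible chains, the Dirichlet form determines the trade-off between the width of an error band and the probability of ever leaving it, up to absolute constants and an iterated logarithm in the width. By Theorem~\ref{thm:sharp}, no criterion that is invariant under two-sided comparison of forms can determine all almost sure rates of a single run more precisely than within a factor $\log\log\log n$. We have made no attempt to optimise the absolute constants.

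Two questions are left open. First, our proofs use reversibility, so they do not cover the non-reversible Wasserstein contractive chains of \cite{Hof26}. We do not know what should replace $I(N,r)$ for them. Second, the rate in Theorem~\ref{thm:sharp} is irregular, and we do not know the smallest possible loss for a regular rate such as $r_n=n^{-\alpha}$.

\begin{thebibliography}{GLWY09}

\bibitem[BMR25]{BMR25} M.~Bre\v sar, A.~Mijatovi\'c and G.~Roberts. Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.

\bibitem[BRZ26]{BRZ26} A.~Brown, J.~S.~Rosenthal and Q.~Zhou. Markov chain CLTs: resolving open problems. arXiv:2609.07819.

\bibitem[DP13]{DP13} J.~Ding and Y.~Peres. Sensitivity of mixing times. \emph{Electron. Commun. Probab.} 18, 2013.

\bibitem[DV75]{DV75} M.~D.~Donsker and S.~R.~S.~Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28, 1975.

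\bibitem[GLWY09]{GLWY09} A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields} 144, 2009.

\bibitem[HSV14]{HSV14} M.~Hairer, A.~M.~Stuart and S.~J.~Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem[HM01]{HM01} P.~Hitczenko and S.~Montgomery-Smith. Measuring the magnitude of sums of independent random variables. \emph{Ann. Probab.} 29, 2001.

\bibitem[Hof26]{Hof26} J.~Hofstadler. Pathwise stability of Wasserstein contractive Markov chain Monte Carlo. arXiv:2602.19119.

\bibitem[Kha59]{Kha59} R.~Z.~Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.} 4, 1959.

\bibitem[KV86]{KV86} C.~Kipnis and S.~R.~S.~Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.

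\bibitem[KM03]{KM03} I.~Kontoyiannis and S.~P.~Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. \emph{Ann. Appl. Probab.} 13, 2003.

\bibitem[\L R24]{LR24} K.~\L atuszy\'nski and D.~Rudolf. Convergence of hybrid slice sampling via spectral gap. \emph{Adv. in Appl. Probab.} 56, 2024.

\bibitem[Lez98]{Lez98} P.~Lezaud. Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.} 8, 1998.

\bibitem[LPP12]{LPP12} M.~Longla, C.~Peligrad and M.~Peligrad. On the functional central limit theorem for reversible Markov chains with nonlinear growth of the variance. \emph{J. Appl. Probab.} 49, 2012.

\bibitem[LZ88]{LZ88} T.~J.~Lyons and W.~A.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.

\bibitem[MV02]{MV02} V.~G.~Maz'ya and I.~E.~Verbitsky. The Schr\"odinger operator on the energy space: boundedness and compactness criteria. \emph{Acta Math.} 188, 2002.

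\bibitem[Nag72]{Nag72} S.~V.~Nagaev. On necessary and sufficient conditions for the strong law of large numbers. \emph{Theory Probab. Appl.} 17, 1972.

\bibitem[NPSS06]{NPSS06} A.~Naor, Y.~Peres, O.~Schramm and S.~Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.} 134, 2006.

\bibitem[NP09]{NP09} W.~Niemiro and P.~Pokarowski. Fixed precision MCMC estimation by median of products of averages. \emph{J. Appl. Probab.} 46, 2009.

\bibitem[Pes73]{Pes73} P.~H.~Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika} 60, 1973.

\bibitem[Tie98]{Tie98} L.~Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8, 1998.

\bibitem[Wu99]{Wu99} L.~Wu. Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 1999.

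\bibitem[Wu00]{Wu00} L.~Wu. A deviation inequality for non-reversible Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 2000.

\end{thebibliography}

\end{document}
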